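# The limit of higher-order cluster dynamics for community detection in geometric graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak recovery of two communities requires the clusters of every Gibbs-preserving cluster dynamics to percolate. On the triangular grid, freezing triangles instead of edges strengthens this criterion. We ask how much can be gained from bonds with $k$ vertices.

We answer the question, up to logarithmic factors, for the geometric stochastic block model in dimension $d\ge2$, when the mean degree $\Delta$ is large in terms of $k$ and each edge sign is correct with probability $p$. Bonds are connected, and the edge weights are shared among them without looking at the signs. The freezing rules are arbitrary.

If $(2p-1)\Delta\gg k^{1/8}(\log k)^{7/2}$, every such dynamics has percolation probability close to one. If $(2p-1)\Delta\ll k^{1/8}/\log k$, we construct one whose percolation probability is close to zero.

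Weak recovery is known to be impossible up to $(2p-1)\Delta=\sqrt\Delta$. For every fixed $k$, these dynamics therefore miss the recovery threshold by an unbounded factor.

**Keywords:** Swendsen–Wang dynamics, higher-order bonds, frustration, percolation, weak recovery, geometric stochastic block model.

## 1 Introduction

Cluster dynamics were designed to sample spin systems, but they also prove impossibility results in community detection. If small clusters can be flipped independently without changing the posterior distribution, no algorithm can guess the communities. The paper [1] turns this observation into a bound on the achievable overlap, and improves the bound on the triangular grid by replacing edges with triangles. It is natural to try larger bonds.

**Problem setting.** We work on the geometric stochastic block model of Sankararaman & Baccelli [14], which is the benchmark of [1]. Vertices have mean degree $\Delta$, and each edge reports correctly, with probability $p$, whether its endpoints share a community. We call
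$$c=(2p-1)\Delta$$
the *signal*. The edge dynamics freezes on average $c$ edges at each vertex, so it gives useful information only for bounded $c$.

We consider dynamics *of order $k$*. Their bonds are connected and have at most $k$ vertices. As in [1, §3.1], the transfer of edge weights to bonds does not depend on the signs. The freezing rule of a bond may depend on the whole signed graph.

**Contributions.**

(i) **Barrier.** Let $\Delta$ be large in terms of $k$. Once $c\gg k^{1/8}(\log k)^{7/2}$, every dynamics of order $k$ has percolation probability close to one (Theorem 4.1).

(ii) **Sampler.** For $\Delta\ge k^{d+2}$, we construct a dynamics of order $k$ with percolation probability $O(c\,k^{-1/8}\log k)$ (Theorem 4.2). The exponent $1/8$ in (i) is thus optimal.

(iii) **Consequence for weak recovery.** For fixed $k$ and large $\Delta$, there is a wide range of $p$ in which nothing can be recovered, while the bound of [1] is almost vacuous for every dynamics of order $k$ (Corollary 4.3).

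**Paper organization.** §2 defines the model and the dynamics and reviews earlier work. §3 describes our dynamics and the obstruction to improving it. §4 states the results, and §5 discusses what remains open. The main proofs are in the Appendix (§6).

## 2 Preliminaries

### 2.1 The geometric stochastic block model

Fix $d\ge2$. Let $V$ be a Poisson process of intensity $\lambda$ on $[0,n)^d$, with $n\in\mathbb N$. The graph $G=(V,E)$ joins points at distance at most $1$, and $\Delta$ is $\lambda$ times the volume of the unit ball.

The ground truth $\sigma$ is uniform on $\{-1,1\}^V$. Independently, let $(\tau_e)_{e\in E}$ be independent signs, equal to $1$ with probability $p\in(\frac12,1)$. For $e=\{x,y\}$ we observe
$$J_e=\tau_e\sigma_x\sigma_y .$$
Given $J$, we regard $\tau_e=J_e\sigma_x\sigma_y$ as a function of $\sigma$. By Bayes' formula, the law of $\sigma$ given $(G,J)$ is the Gibbs distribution $\mu\propto e^{-U}$, where
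$$U(\sigma)=w\sum_{e\in E}\mathbf 1_{\tau_e=-1},\qquad w=\log\frac p{1-p}.$$
We have $w\ge2(2p-1)$, and $w\le3(2p-1)$ when $p\le\frac34$. The letter $C$ denotes constants that depend at most on $d$.

### 2.2 Cluster dynamics of order $k$

**Definition 2.1.** A *cluster dynamics of order $k$* consists of the following data.

- *Energy transfer.* A set $B$ of bonds, each a connected set of edges with at most $k$ vertices, and shares $w_{e,b}\ge0$ with $\sum_{b\ni e}w_{e,b}=w$. They may depend on $G$ and $p$, but not on $J$. We put
$$U_b=\sum_{e\in b}w_{e,b}\mathbf 1_{\tau_e=-1},\qquad w_b=\sum_{e\in b}w_{e,b}.$$
- *Freezing rules.* Probability measures $\mathbb P_b^\sigma$ on the subsets $\omega\subseteq b$, depending arbitrarily on $(G,J)$, such that
$$F_{b,\omega}(\sigma):=e^{-U_b(\sigma)}\,\mathbb P_b^\sigma[\omega]$$
is unchanged when the spins of any connected component of $(V,\omega)$ are flipped.

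One step draws the sets $\omega_b\sim\mathbb P^\sigma_b$ independently and flips each cluster of $\kappa=\bigcup_b\omega_b$ with probability $\frac12$.

The invariance of $F_{b,\omega}$ is the Edwards–Sokal balance condition [10]. It ensures that the step preserves $\mu$, and it implies that $\mathbb P_b^\sigma$ depends only on the spins of $b$. The Swendsen–Wang dynamics [15] has order $2$. The triangle dynamics of [1, §3] has order $3$.

### 2.3 Percolation and weak recovery

Let $\theta^\xi(\kappa)$ be the proportion of vertices in clusters of size at least $\xi|V|$. Following [1, Def. 4.1], the *percolation probability* is
$$\theta^{\max}=\inf\Big\{\theta\ge0:\ \lim_{\xi\to0}\limsup_{n\to\infty}\mathbb P[\theta^\xi(\kappa)\ge\theta]=0\Big\}.$$
Here $\mathbb P$ is the joint law of $(G,J,\sigma,\kappa)$.

Let $\frac12+\frac12\varepsilon^{\max}$ be the best overlap with the ground truth that an algorithm can reach with high probability. Weak recovery means $\varepsilon^{\max}>0$. Theorem 4.3 of [1] states that, for every cluster dynamics,
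$$\varepsilon^{\max}\le\theta^{\max}.\tag{2.1}$$

### 2.4 Larger plaquettes and information percolation

Kandel, Ben-Av & Domany [11] introduced plaquette bonds to reduce frustration. Cataudella et al. [5] proposed to enlarge the plaquettes systematically, so that the percolation temperature approaches the critical one. They observed slow convergence for spin glasses and left the rate open. Coddington & Han [8] report related numerical difficulties. Alfaro Miranda et al. [4] study frustrated models on Bethe lattices, where their cluster representation of the correlations needs negative bond weights. We know of no earlier bound on the gain from bonds of a given size that covers all freezing rules.

Information percolation, due to Abbe & Boix-Adserà [2] and Polyanskiy & Wu [13], gives a different criterion. Keep each edge independently with probability $(2p-1)^2$. If the expected number of connected pairs of vertices is $o(|V|^2)$, weak recovery is impossible [13, Cor. 4].

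## 3 Proposed method

### 3.1 Energy transfer

Let $m$ be the largest power of $16$ with $2m\le k$. If $m$ is below a suitable absolute constant, we use the edge dynamics.

Otherwise, cut the window into cells of side $1/k$. In each cell, arrange the vertices in lexicographic order into groups of $m$, leaving fewer than $m$ ungrouped. Whenever two groups $X,Y$ are completely joined in $G$, the $m^2$ edges between them form a bond, which receives their full weight. Each remaining edge is a bond on its own and follows the Swendsen–Wang rule.

### 3.2 Cluster dynamics on one bond

On the bond between $X$ and $Y$ we have $U_b=\frac w2(m^2-H)$, where
$$H(\sigma)=\sum_{x\in X,\,y\in Y}J_{xy}\sigma_x\sigma_y .$$
We write $\mathsf E$ for the average over uniform spins.

**Definition 3.1 (Cost).** Consider the decompositions $g=\text{constant}+\sum_Dg_D$ of a function $g$, where each $g_D$ is nonnegative and depends only on the spins in $D$. The *cost* of $g$ is the least possible value of $\sum_D|D|\,\mathsf Eg_D$.

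A decomposition of $H$ gives a freezing rule. Since $H$ is even, we may take every $g_D$ even. At the price of doubling the cost, we may also assume that every $D$ meets both $X$ and $Y$. The rule is then:

1. Select each $D$ independently with probability $1-e^{-wg_D(\sigma)/2}$.
2. Freeze all edges of the bond that lie inside a selected set.

The probability of selecting exactly the family $\mathcal D$, multiplied by $e^{-U_b}$, is proportional to $\prod_{D\in\mathcal D}(e^{wg_D/2}-1)$. Each selected set lies in one frozen component and each $g_D$ is even, so the balance condition holds. The expected number of vertices touched is at most
$$\frac w2\sum_D|D|\,g_D(\sigma).\tag{3.1}$$

The edge dynamics corresponds to a decomposition of cost $2m^2$. Call $J\in\{-1,1\}^{X\times Y}$ *typical* if $\|J\|\le7\sqrt m$ and all off-diagonal entries of $JJ^\top$ and $J^\top J$ have modulus at most $4\sqrt{m\log m}$.

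**Proposition 3.2 (A cheap decomposition).** *If $m$ is a sufficiently large power of $16$ and $J$ is typical, then $\operatorname{cost}(H)\le Cm^{15/8}\log m$.*

*Proof.* See §6.1. ∎

Our dynamics uses this decomposition when $J$ is typical, and the edge decomposition otherwise.

The intuition is as follows. Well-aligned clusters of $s$ vertices reproduce $H$ at cost $m^2/\sqrt s$, but they create an error that is convex in $H$. Cancelling that error with larger and rarer clusters costs $m^{3/2}s^{3/2}$. The two costs balance at $s=m^{1/4}$.

### 3.3 The obstruction on one bond

Put $L=4\sqrt{\log(45k)}$. Let $Q$ be a symmetric matrix of size at most $k$, with zero diagonal and entries in $\{-1,0,1\}$. Call $Q$ *admissible* if every principal submatrix satisfies $\|Q_D\|\le L\sqrt{|D|}$.

**Proposition 3.3 (A dual function).** *There is $\gamma=\gamma(k)\in[k^{-1/8}/(2L),\,1]$ with the following property. For every admissible $Q$, there is an even function $\nu$ of spins $(\xi_i)$ such that*
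$$\mathsf E\nu=0,\qquad \mathsf E|\nu|\le4\sqrt k,\qquad \mathsf E[\nu\,\xi_i\xi_j]=-\gamma Q_{ij},$$
*and, for every set $D$ of indices,*
$$\mathsf E[\nu\mid\xi_D]\ge-3|D|.$$

*Proof.* See §6.3. ∎

Integrating a decomposition against $\nu$ bounds its cost from below. Two ideas here come from the Sherali–Adams literature: the duality between sums of nonnegative local functions and locally consistent distributions [6], and Gaussian rounding as a source of such distributions [7]. Our function $\nu$ has to handle all sizes $|D|$ at once.

## 4 Results

### 4.1 The gain from order $k$

**Theorem 4.1 (Barrier).** *For every $d\ge2$ there is $C$ with the following property. For all $k\ge2$ and $\varepsilon\in(0,1)$, there is $\Delta_0=\Delta_0(k,\varepsilon,d)$ such that, if $\Delta\ge\Delta_0$ and*
$$(2p-1)\Delta\ \ge\ C\varepsilon^{-2}k^{1/8}(\log k)^{7/2},$$
*then every cluster dynamics of order $k$, in the sense of Def. 2.1, has $\theta^{\max}\ge1-\varepsilon$.*

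*Proof.* See §6.4. ∎

**Theorem 4.2 (Matching dynamics).** *For $k\ge2$, $\Delta\ge k^{d+2}$ and $p\in(\frac12,1)$, the dynamics of §3 has order $k$ and satisfies*
$$\theta^{\max}\le C\,(2p-1)\Delta\;k^{-1/8}\log k .$$

*Proof.* See §6.2. ∎

Thus, for $\Delta$ large in terms of $k$, the best bound that (2.1) gives at order $k$ passes from nearly $0$ to nearly $1$ at $c=k^{1/8+o(1)}$.

### 4.2 Percolation without weak recovery

**Corollary 4.3.** *Under the hypotheses of Theorem 4.1, suppose also that $(2p-1)\Delta<\sqrt\Delta$. Then $\varepsilon^{\max}=0$, whereas $\theta^{\max}\ge1-\varepsilon$ for every dynamics of order $k$.*

*Proof.* Keep each edge with probability $(2p-1)^2$. By the Mecke formula, the expected number of kept self-avoiding paths of length $j$ is at most $\lambda n^d((2p-1)^2\Delta)^j$. This is summable in $j$, so the expected number of connected pairs is $O(n^d)$. The criterion of §2.4 gives $\varepsilon^{\max}=0$. ∎

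## 5 Conclusion and discussion

On geometric graphs of large degree, bonds with $k$ vertices extend the useful range of (2.1) by a factor $k^{1/8}$, up to logarithms. In particular, no dynamics of order $3$ gains more than a constant factor over edges, whereas the recovery threshold is a factor at least $\sqrt\Delta$ away. Our results concern the size of the clusters. They say nothing about mixing times or about graphs of small degree.

**Future directions.**

- *Exact absence of percolation.* For fixed $k$, Theorem 4.2 makes $\theta^{\max}$ small but does not show that it vanishes. At large degree, the largest signal compatible with $\theta^{\max}=0$ lies between $1$ and $Ck^{1/8}(\log k)^{7/2}$. We have not determined it.
- *Other bonds.* Theorem 4.1 does not cover bonds chosen according to the signs, or orders $k$ comparable to a power of $\Delta$. The exponent may be different there.

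## 6 Appendix

### 6.1 Proof of Prop. 3.2

The cost is subadditive and positively homogeneous. Moreover, $\operatorname{cost}(a\sigma_x\sigma_y)\le2|a|$, and $\operatorname{cost}(g)\le2m\,\mathsf Eg$ when $g\ge0$.

Put $h_x=\sum_yJ_{xy}\sigma_y$ and, for $S\subseteq X$, $h_y^S=\sum_{x\in S}J_{xy}\sigma_x$. For every $\sigma$,
$$|H|\le7m^{3/2},\qquad\sum_xh_x^2\le49m^2,\qquad\sum_y(h_y^S)^2\le49m|S|.\tag{6.1}$$

For a power of two $r\le m$, an *$r$-sample* of $X$ or $Y$ is obtained by cutting the set into $r$ equal parts and drawing one uniform element from each, independently. Sample sizes are rounded up to powers of two.

A *test of size $r$* draws a random set of at most $r$ vertices, independently of $\sigma$, and accepts or rejects according to their spins. We identify it with its acceptance probability $\alpha(\sigma)$, and we require $\mathsf E\alpha\ge1-m^{-4}$. Its cost is at most $r$.

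**Lemma 6.1.**

(a) *For $u\in\{m^{5/8},m^{7/8}\}$, let $Z_u=u^{-1}\sum_x|h_x|\mathbf 1_{|h_x|>u}$. There is a test $\alpha_u$ of size $C(m/u)^2\log m$ with $\alpha_u\le e^{-3Z_u}$.*

(b) *For $m^{5/4}\le v\le7m^{3/2}$, there is a test $\alpha'_v$ of size $C(m^2/v)\log m$ with $\alpha'_v\le\frac12$ whenever $|H|\ge v$.*

*Proof.* (a) Let $a=u/(400m)$. For a nonzero $\xi\in\{-1,0,1\}^X$ with $|\xi|$ nonzero entries, let $g_\xi(y)$ be $a(J^\top\xi)_y$ truncated to $[-\frac12,\frac12]$. Draw an $r$-sample $T$ of $Y$ and accept if
$$\prod_{y\in T}(1+g_\xi(y)\sigma_y)\le m^{6|\xi|}\quad\text{for all }\xi .$$
Each product has mean $1$ under uniform spins. By Markov's inequality, the rejection probability is at most $\sum_{j\ge1}(2m)^jm^{-6j}\le m^{-4}$.

Fix $\sigma$ with $Z=Z_u>0$ and take $\xi_x=\operatorname{sign}(h_x)\mathbf 1_{|h_x|>u}$, so that $|\xi|\le Z$. The numbers $q_y=a(J^\top\xi)_y$ satisfy
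$$\sum_yq_y\sigma_y=auZ,\qquad\sum_yq_y^2\le49a^2mZ,\qquad|q_y-g_\xi(y)|\le2q_y^2 .$$
Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le\frac12$,
$$\mathbb E_T\prod_{y\in T}(1+g_\xi(y)\sigma_y)^{-1}\le\exp\Big(\frac rm(-au+196a^2m)Z\Big)\le\exp\Big(-\frac{ru^2Z}{800m^2}\Big).$$
Hence $\alpha_u(\sigma)\le m^{6Z}e^{-ru^2Z/(800m^2)}$. Take $r\ge800(m/u)^2(6\log m+3)$.

(b) Draw independent $r$-samples $S\subseteq X$ and $T\subseteq Y$, with $r\ge24(m^2/v)\log m$. Put $H_{S,T}=\sum_{y\in T}\sigma_yh_y^S$ and accept if $|H_{S,T}|\le12r\log m$.

Under uniform spins, Hoeffding's inequality gives $\max_y|h_y^S|\le\sqrt{12r\log m}$ except with probability $2m^{-5}$. Given this event, it bounds the rejection probability by $2m^{-6}$.

For fixed $\sigma$, the mean of $H_{S,T}$ is $(r/m)^2H$. Conditioning on $S$ and using (6.1), its variance is at most $49r^2+49r^3/m\le98r^2$. If $|H|\ge v$, the mean has modulus at least $24r\log m$, and Chebyshev's inequality concludes. ∎

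**The main term.** Set
$$s=m^{1/4},\qquad\rho=m^{-7/8},\qquad R=\frac m{s\rho}=m^{13/8}.$$
With $S$ an $s$-sample of $X$, define
$$P=\mathbb E_S\prod_{y\in Y}(1+\rho\sigma_yh_y^S),\qquad g_0=R\,\alpha_{1/\rho}\,P .$$
Note that $\rho|h_y^S|\le m^{-5/8}$. Write each factor as
$$(1-\rho|h^S_y|)+\rho|h^S_y|\,(1+\sigma_y\operatorname{sign}h^S_y)$$
and expand. Each resulting term is nonnegative and depends on the spins of $S$ and of a subset of $Y$. When terms are weighted by their means, that subset has average size at most $\max_\sigma\rho\sum_y|h_y^S|\le7s$. The test adds $Cs\log m$ spins and can only reduce the means. Therefore
$$\operatorname{cost}(g_0)\le CRs\log m=Cm^{15/8}\log m.$$

For fixed $S$ and fixed spins on $X$, the product has mean $1$ and second moment at most $e^{49\rho^2ms}\le2$. By Cauchy–Schwarz, $\mathsf Eg_0\ge R(1-2m^{-2})\ge R-1$.

**A pointwise bound.** Put $z_x=\rho\sigma_xh_x$ and $Z=Z_{1/\rho}$. Typicality gives $\sum_y(h_y^S)^2\ge ms-4s^2\sqrt{m\log m}$. From $\log(1+z)\le z-z^2/2+|z|^3$ we obtain
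$$\sum_y\log(1+\rho\sigma_yh_y^S)\le\sum_{x\in S}z_x-\tfrac12\rho^2ms+Cm^{-3/4}\log m .$$
Since $\sum_{x\in S}z_x\le Z+\sum_{x\in S}\min(z_x,1)$, averaging over $S$ gives $P\le e^{Z+W}$, where
$$W=\frac sm\sum_x\big(e^{\min(z_x,1)}-1\big)-\tfrac12\rho^2ms+Cm^{-3/4}\log m .$$
We have $\frac sm\sum_xz_x=H/R=O(m^{-1/8})$ and $\frac sm\sum_xz_x^2\le49m^{-1/2}$. As $e^{\min(z,1)}-1\le z+z^2$, it follows that $e^W\le2$.

We claim that, for every $\sigma$,
$$g_0-R\le H+E_1+E_2+E_3+Cm^{7/8}\log m,\tag{6.2}$$
where
$$E_1=\frac\rho2\Big(\sum_xh_x^2-m^2\Big),\qquad E_2=\mathbf 1_{Z=0}\,\rho^2\sum_x|h_x|^3,\qquad E_3=\frac{2H^2}R .$$

- If $Z>0$, then $Z>1$ and $g_0\le2Re^{-2Z}\le R/2$. Since $|H|+|E_1|=o(R)$, (6.2) holds.
- If $Z=0$, all $|z_x|\le1$. Write $W=H/R+W'$. Then $|W'|\le Cm^{-1/2}$ and $RW'\le E_1+E_2+Cm^{7/8}\log m$. Now (6.2) follows from $e^W\le1+W+2(H/R)^2+2W'^2$.

**Cancelling the errors.** First,
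$$E_1=\frac\rho2\sum_{y\ne y'}(J^\top J)_{yy'}\sigma_y\sigma_{y'}$$
has mean zero, and $\operatorname{cost}(-E_1)\le Cm^{13/8}\log m$.

Next, $E_2\le49m^{9/8}$ always, and $E_2\le49m^{7/8}$ if $\max_x|h_x|\le m^{5/8}$. Thus $E_2\le49m^{7/8}+E_2'$, with
$$E_2'=98m^{9/8}(1-\alpha_{m^{5/8}}).$$

Finally, let $v$ range over the numbers $2^im^{5/4}\le7m^{3/2}$, $i\ge0$. By considering the $v$ with $v\le|H|<2v$, if there is one, we get $E_3\le2m^{7/8}+E_3'$, with
$$E_3'=\sum_v\frac{16v^2}R(1-\alpha'_v).$$

By Lemma 6.1, both $-E_2'$ and $-E_3'$ have cost at most $Cm^{15/8}\log m$ and mean at least $-1$. Consequently, $g=g_0-R-E_1-E_2'-E_3'$ satisfies
$$\operatorname{cost}(g)\le Cm^{15/8}\log m,\qquad\mathsf Eg\ge-3,\qquad g\le H+Cm^{7/8}\log m .$$
The remainder $H+Cm^{7/8}\log m-g$ is nonnegative and has mean $O(m^{7/8}\log m)$. Its cost is therefore $O(m^{15/8}\log m)$, which proves the proposition. ∎

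### 6.2 Proof of Theorem 4.2

We may assume $c\le k^{1/8}$, since the bound is otherwise trivial. Then $(2p-1)k^2\le1$ and $w\Delta\le3c$. It suffices to bound the proportion of vertices that are not isolated in $\kappa$. For the edge dynamics, their expected number is at most $c\lambda n^d$, which is enough when $k$ is bounded. Suppose now that $m$ is large.

Fix $G$ and a bond between two groups. The joint law of its signs and spins has density at most $(2p)^{m^2}\le e$ with respect to independent uniform signs and spins. A uniform $J$ is typical with probability at least $1-1/m$: apply Hoeffding's inequality to the off-diagonal entries, and to the bilinear form on a $\frac14$-net of size $9^m$. By (3.1) and Prop. 3.2, the bond touches on average at most $Cwm^{15/8}\log m$ vertices. This is $Cwk^{-1/8}\log k$ per edge.

A remaining edge lies inside a group, or has an ungrouped endpoint, or has length above $1-2\sqrt d/k$. The expected number of these edges is at most
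$$C\lambda n^d\,(k+k^{d+1}+\Delta/k)\le C\lambda n^d\Delta/k,$$
and each is frozen with probability at most $w$. Since $\mathbb E|E|\le\lambda n^d\Delta/2$, the expected number of non-isolated vertices is at most $C\lambda n^d\,c\,k^{-1/8}\log k$.

In both cases, this number is a sum over unit cubes of finitely dependent variables with bounded variance. Chebyshev's inequality, as $n\to\infty$, concludes. ∎

### 6.3 Proof of Prop. 3.3

Put $t=1/(2L\sqrt k)$, $a=k^{3/8}$ and $b=k^{1/2}$. Let $p_\pm$ be the density, with respect to uniform spins, of the sign vector of a centered Gaussian with covariance $I\pm tQ$. Define
$$\nu=(b+a)p_-+(b-a)p_+-2b .$$
This function is even, has mean zero and satisfies $\mathsf E|\nu|\le4b$. The arcsine formula gives the stated correlations, with $\gamma=\frac4\pi a\arcsin t\in[at,1]$.

Fix $D$ of size $s\ge1$. If $s>\sqrt k$, then $\nu\ge-2b\ge-2s$. Assume $s\le\sqrt k$.

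Let $g$ be a standard Gaussian in $\mathbb R^D$, and let $\varphi_\pm$ be the density of $N(0,I\pm tQ_D)$ with respect to its law. Then
$$\mathsf E[\nu\mid\xi_D]=\mathbb E[\psi(g)\mid\operatorname{sign}g=\xi_D],\qquad\psi=(b+a)\varphi_-+(b-a)\varphi_+-2b .$$
The eigenvalues $\mu_i$ of $tQ_D$ have modulus at most $\bar\mu=\frac12\sqrt{s/k}$. If $z_i$ are the coordinates of $g$ in an orthonormal eigenbasis, then $\log\varphi_\pm=\pm A_1-A_2$, with
$$A_1=\frac12\sum_i\Big(\frac{\mu_iz_i^2}{1-\mu_i^2}-\operatorname{artanh}\mu_i\Big),\qquad A_2=\frac12\sum_i\Big(\frac{\mu_i^2z_i^2}{1-\mu_i^2}+\frac12\log(1-\mu_i^2)\Big).$$
Hence $|A_1|\le\bar\mu(|g|^2+s)$ and $A_2\le\bar\mu^2|g|^2$. The arithmetic–geometric mean inequality gives
$$\psi\ge2\sqrt{b^2-a^2}\,e^{-A_2}-2b\ge-2a^2/b-2b\bar\mu^2|g|^2 .$$
The inequality $e^u\ge1+u$ gives
$$\psi\ge-2a\bar\mu(|g|^2+s)-2b\bar\mu^2|g|^2 .$$
Given the signs of $g$, the mean of $|g|^2$ is $s$. Therefore
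$$\mathsf E[\nu\mid\xi_D]\ge-2\min\big(k^{1/4},\,k^{-1/8}s^{3/2}\big)-\frac{s^2}{2\sqrt k}.$$
The minimum is at most $s$, as one sees by comparing $s$ with $k^{1/4}$. The last term is at most $s/2$ in modulus. ∎

### 6.4 Proof of Theorem 4.1

We reveal half of the bonds in random order and use Prop. 3.3 to show that most vertices enter large clusters. The other half merges these clusters, by sprinkling in the manner of [3]. A Peierls argument then finishes the proof.

#### Two lemmas

For $S\subseteq V$, let $\partial S$ be its edge boundary, and let $\sigma^S$ be $\sigma$ flipped on $S$. Put
$$\Gamma_b(S)=\big(U_b(\sigma^S)-U_b(\sigma)\big)_+=\Big(\sum_{e\in b\cap\partial S}w_{e,b}\tau_e\Big)_+ .$$

**Lemma 6.2.** $\mathbb P_b^\sigma[\omega\cap\partial S=\emptyset]\le e^{-\Gamma_b(S)}$.

*Proof.* For such $\omega$ we have $F_{b,\omega}(\sigma)=F_{b,\omega}(\sigma^S)$, and these terms sum to at most $e^{-U_b(\sigma^S)}$. ∎

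**Lemma 6.3.** *For all $M,\alpha>0$ there is $\alpha'>0$ such that the following holds for large $N$. Consider a multigraph with at most $MN$ vertices and capacities $r_e$ with $\sum_er_e\le MN$. Its edges are open independently, with probabilities at least $r_e$. If every cut separating two disjoint sets $A,A'$ has capacity at least $\alpha N$, then an open path joins them with probability at least $1-e^{-\alpha'N}$.*

*Proof.* By the max-flow min-cut theorem, there is a flow of value $\alpha N$ along paths from $A$ to $A'$. Their mean length is at most $M/\alpha$. Hence, for some $l\le2M/\alpha$, the paths of length $l$ carry at least $\alpha_0N$, where $\alpha_0=\alpha^2/(4M)$.

Let $f_i(x,y)$ be the flow of these paths from $x$ to $y$ at step $i$, and let $m_i(y)$ be their flow at $y$ after $i$ steps. The open graph dominates a union of independent arrows $(i,x,y)$, present with probabilities $1-e^{-f_i(x,y)}$. Put $R_0=A$, and let $R_i$ be the set reached from $R_{i-1}$ by arrows of step $i$.

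Condition on $R_{i-1}$ and suppose that $m_{i-1}(R_{i-1})\ge\alpha_{i-1}N$. The numbers $g_y=\sum_{x\in R_{i-1}}f_i(x,y)$ satisfy $g_y\le m_i(y)$ and sum to $m_{i-1}(R_{i-1})$. The vertices $y$ enter $R_i$ independently, with probabilities $1-e^{-g_y}$. With the convex increasing function $\chi(g)=g-1+e^{-g}$,
$$\mathbb E\,e^{-m_i(R_i)}\le\prod_ye^{-g_y}(2-e^{-g_y})\le e^{-\sum_y\chi(g_y)}\le e^{-2\alpha_iN},$$
where $\alpha_i=\frac M2\chi(\alpha_{i-1}/M)>0$. So $m_i(R_i)\ge\alpha_iN$ except with probability $e^{-\alpha_iN}$. After $l$ steps we have reached $A'$. ∎

#### Set-up

We fix $\varepsilon\le\frac1{10}$ and prove $\theta^{\max}\ge1-4\varepsilon$, which suffices. The symbols $o(\cdot)$, $O(\cdot)$ and $\Omega(\cdot)$ refer to $\Delta\to\infty$ with $k,\varepsilon,d$ fixed. They are uniform in $n$, $p$ and the dynamics.

Tile the window with cells of side $\eta=1/\lceil2\sqrt d\rceil$. A *cube* $K$ is a union of $2^d$ cells that has side $2\eta$, and we identify it with its vertex set. It is a clique of $G$, of mean size $N=\lambda(2\eta)^d$.

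Let $K^+$ and $K^{++}$ be the vertices within distance $k$ and $k+1$ of the cube. Let $B_K$ be the set of bonds containing an edge inside $K$. All their vertices lie in $K^+$.

Give each bond an independent uniform mark $t_b\in[0,1]$. Call $b\in B_K$ *late* if $t_b>\frac12$. Let $\pi_t$ be the partition of $K^+$ into *blocks*, the components formed by the sets $\omega_b$ with $b\in B_K$ and $t_b\le t$.

We choose the constants in the following order.

- $C_*\ge1$ is such that $\mathbb E|K^{++}|\le C_*N/2$.
- $a=\varepsilon^2/(8k)$ and $c_*=2C_*/a$.
- $\alpha'$ is given by Lemma 6.3 with $M=c_*C_*^2$ and $\alpha=a/(2k^2)$.
- $s_0=\lceil2C_*/\alpha'\rceil$. A block is *large* if it has at least $s_0$ vertices, and *small* otherwise.

Put $\beta_j=\min(1,(k/2^j)^{1/3})$ and $\ell=\sum_{j\ge0}\beta_j\le\log_2k+6$. For $C$ large enough, the hypothesis of the theorem gives
$$wN\ge\frac{2\cdot10^4\,\ell^3}{\gamma\varepsilon^2}\ge1.\tag{6.3}$$
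We call the signal *strong* if $wN>c_*$, and *moderate* otherwise.

#### Step 1: regular cubes

A set $S\subseteq K^+$ is *balanced* if $|K\cap S|$ and $|K\setminus S|$ are both at least $\varepsilon N$.

For a family $\mathcal I$ of disjoint subsets of $K^+$, define
$$T_b(I,I')=\sum_{e\in b\text{ joining }I\text{ to }I'}w_{e,b}\tau_e,\qquad\Lambda_b(\mathcal I)=\max_Q\sum_{I<I'}Q_{II'}T_b(I,I').$$
The maximum is over admissible matrices indexed by the members of $\mathcal I$ that meet $b$. Note that $0\le\Lambda_b\le w_b$.

A cube is *regular* if it has the following properties. The last two are required only for moderate signal.

- **(R1)** Each cell of $K$ contains between $(1-\varepsilon)N/2^d$ and $(1+\varepsilon)N/2^d$ vertices, and $|K^{++}|\le C_*N$.
- **(R2)** Every balanced $S$ satisfies $\sum_{b\text{ late}}\Gamma_b(S)\ge awN^2$.
- **(R3)** For every integer $1\le s\le s_0$ and every family $\mathcal I$ with $s\le|I\cap K|<2s$ for all $I$ and with $v:=\sum_I|I\cap K|\ge\varepsilon N/(\ell s_0)$,
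$$\sum_{b\text{ late}}\Lambda_b(\mathcal I)\ge\frac{wv^2}{100\min(s,k)}.$$
- **(R4)** Put $w_e(t)=w-\sum_{b\in B_K,\,t_b\le t}w_{e,b}$. For all $t$ and all $x\in K^+$,
$$\Big|\sum_{e\ni x}w_e(t)\tau_e\Big|\le wN^{2/3}.$$

Clearly (R1) has probability $1-o(1)$. Fix $G$ satisfying it. We claim that the other properties then hold with probability $1-o(1)$. The shares are now deterministic, while the $\tau_e$ and $t_b$ are independent. This is where we use that the energy transfer ignores the signs.

We use the inequality $\mathsf E|\sum_iu_i\xi_i|\ge\|u\|_2/\sqrt2$ [16].

*The mean in (R2).* The function $\Gamma_b(S)$ is nondecreasing in $\tau$, so we may replace $\tau$ by unbiased signs. A bond has at most $k^2/2$ edges, whence
$$\mathbb E\,\Gamma_b(S)\ge\frac1{2k}\sum_{e\in b\cap\partial S}w_{e,b}.$$
At least $\varepsilon^2N^2$ edges of $K$ lie in $\partial S$, so the sum in (R2) has mean at least $2awN^2$.

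*The mean in (R3).* Suppose first that $\tau$ is unbiased. Given the moduli of the $T_b(I,I')$, the matrix $Q=\operatorname{sign}T_b$ has independent symmetric entries above the diagonal. For $|D|=j$, a $\frac14$-net and Hoeffding's inequality give
$$\mathbb P\big[\|Q_D\|>L\sqrt j\big]\le2\cdot9^je^{-L^2j/16}.$$
So $Q$ is inadmissible with probability at most $2\sum_{j\ge1}5^{-j}=\frac12$.

At most $4\min(s,k)^2$ edges of $b$ join $I\cap K$ to $I'\cap K$. For moderate signal, $2p-1=O(1/N)$, so the true law of $\tau$ on $b$ has density at least $1/\sqrt2$ with respect to the unbiased one. Therefore
$$\mathbb E\Lambda_b(\mathcal I)\ge\frac1{8\min(s,k)}\sum_ew_{e,b},$$
where $e$ ranges over the edges of $b$ inside $K$ that join distinct members of $\mathcal I$. The clique $K$ has at least $v^2/4$ edges joining distinct members. So the sum in (R3) has mean at least $wv^2/(64\min(s,k))$.

*Concentration.* Changing one $\tau_e$ changes either sum by at most $2w$, and changing one $t_b$ changes it by at most $w_b$. Moreover,
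$$w_b\le k^2w,\qquad\sum_{b\in B_K}w_b\le wC_*^2N^2,\qquad\sum_{b\in B_K}w_b^2=O(w^2N^2).\tag{6.4}$$
By the bounded differences inequality [12], each instance of (R2) or (R3) fails with probability $e^{-\Omega(N^2)}$. There are only $e^{O(N\log N)}$ instances.

For (R4), condition on the marks. There are $O(N^k)$ bonds in $B_K$, hence polynomially many sums. Each has mean $O(w)$, and by Hoeffding's inequality it violates (R4) with probability $e^{-\Omega(N^{1/3})}$. The claim follows.

#### Step 2: most vertices enter large blocks

Assume that the signal is moderate. Let $\mathcal G$ be generated by $(G,J)$ and the spins outside $K^+$. Let $\mathcal U$ be the event that more than $\varepsilon N$ vertices of $K$ lie in small blocks of $\pi_{1/2}$. We show that
$$\mathbb P[\mathcal U\mid\mathcal G]\le2\,\mathbb P[K\text{ irregular}\mid\mathcal G]+o(1).\tag{6.5}$$
We may assume (R1), which is $\mathcal G$-measurable. Let $\mathcal F_t$ be generated by $\mathcal G$ and by the identities, marks and frozen sets of the bonds in $B_K$ with $t_b\le t$. We call these bonds *revealed*.

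*A potential.* A small block $I$ has *class* $j$ if $2^j\le|I\cap K|<2^{j+1}$. Define
$$\Phi_t=\sum_j\ \sum_{I\in\pi_t\text{ of class }j}|I\cap K|\sum_{i\ge j}\beta_i .$$
This quantity is nonincreasing, lies in $[0,2\ell N]$, and has jumps of size at most $ks_0\ell$.

Fix $t\le\frac12$ and condition on $\mathcal F_t$. Suppose that more than $\varepsilon N$ vertices of $K$ lie in small blocks. Then some class $j$ contains $v\ge\beta_j\varepsilon N/\ell$ of them. Let $\mathcal I$ be the family of blocks of this class. It is one of the families in (R3), with $s=2^j$.

Take an unrevealed $b\in B_K$. For $\omega\subseteq b$, let $D(\omega)$ be the set of blocks of $\mathcal I$ that, once $\omega$ is added to $\pi_t$, are connected to another block of $\mathcal I$ or to a large block. Adding $\omega$ decreases $\Phi$ by at least $\beta_j2^j|D(\omega)|$. We claim that
$$\mathbb E\big[|D(\omega_b)|\mid\mathcal F_t\big]\ge\frac\gamma{12}\,\mathbb E\big[\mathbf 1_{K\text{ regular}}\,\Lambda_b(\mathcal I)\mid\mathcal F_t\big]-\sqrt k\,w_b^2.\tag{6.6}$$

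*Proof of (6.6).* Given $\mathcal F_t$, the joint law of the spins and of $\omega_b$ is proportional to
$$e^{-U'(\sigma)}F_{b,\omega_b}(\sigma)\prod_{b'\text{ revealed}}F_{b',\omega_{b'}}(\sigma),\qquad U'=\sum_ew_e(t)\mathbf 1_{\tau_e=-1}-U_b .$$
Condition also on the orbit $\mathcal O$ of $\sigma$ under flips of the small blocks that meet $b$. The product over revealed bonds is constant on $\mathcal O$.

Suppose that some configuration of $\mathcal O$ satisfies (R4) at time $t$, as is the case when $K$ is regular. At most $ks_0$ spins are flipped, so $U'$ varies over $\mathcal O$ by $O(wN^{2/3})=o(1)$. Since $e^{-U_b}\le1$,
$$\mathbb E\big[|D(\omega_b)|\mid\mathcal F_t,\mathcal O\big]\ge\frac12\sum_\omega|D(\omega)|\,\operatorname{avg}_{\mathcal O}F_{b,\omega}.\tag{6.7}$$

Choose any base point of $\mathcal O$. Parametrize the orbit by the flips $\xi$ of the blocks in $\mathcal I$ and the flips $\zeta$ of the other small blocks. Put $f_\omega(\xi)=\operatorname{avg}_\zeta F_{b,\omega}$.

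If $I\in\mathcal I$ meets $b$ and is not in $D(\omega)$, its component after adding $\omega$ consists of $I$ and of blocks indexed by $\zeta$. Flipping that component preserves $F_{b,\omega}$. Hence $f_\omega$ is a nonnegative function of $\xi_{D(\omega)}$ alone.

On the other hand, expanding the exponential gives
$$\sum_\omega f_\omega=\operatorname{avg}_\zeta e^{-U_b}=\text{(affine in }\xi)+\frac12\sum_{I<I'}T_b(I,I')\xi_I\xi_{I'}+\text{error},$$
where $T_b$ is evaluated at the base point and the error lies in $[0,w_b^2/2]$. Take the matrix $Q$ attaining $\Lambda_b(\mathcal I)$, and integrate against the function $\nu$ of Prop. 3.3. The affine part vanishes, and we obtain
$$-3\sum_\omega|D(\omega)|\,\mathsf Ef_\omega\le-\frac\gamma2\Lambda_b(\mathcal I)+2\sqrt k\,w_b^2 .$$
The base point was arbitrary. Combining this with (6.7) and averaging over orbits proves (6.6).

*The drift.* Given $\mathcal F_t$, the unrevealed marks are independent, uniform on $(t,1]$, and independent of the spins and frozen sets. Each unrevealed bond thus arrives at rate $1/(1-t)\ge1$. All late bonds are unrevealed, and $\sum_bw_b^2=O(1)$ by (6.4).

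Sum (6.6) over $b$, and use (R3) and the identity $\beta_j^32^j=\min(2^j,k)$. The compensator of $\Phi_0-\Phi_t$ then grows at rate at least
$$\frac{\gamma w\varepsilon^2N^2}{1200\,\ell^2}\,\mathbb P[K\text{ regular}\mid\mathcal F_t]-O(1).$$
Suppose that $\mathcal U$ occurs and that this conditional probability stays at least $\frac12$ up to time $\frac12$. By (6.3), the compensator at time $\frac12$ exceeds $3\ell N$, whereas $\Phi_0-\Phi_{1/2}\le2\ell N$.

Their difference is a martingale. Its second moment is the expected sum of the squared jumps, which is $O(N)$. So the event just described has conditional probability $O(1/N)$.

By Doob's inequality, $\mathbb P[K\text{ irregular}\mid\mathcal F_t]$ exceeds $\frac12$ at some time with conditional probability at most $2\,\mathbb P[K\text{ irregular}\mid\mathcal G]$. This proves (6.5).

#### Step 3: the blocks merge

Call $K$ *good* if (R1) holds and one block of $\pi_1$ contains all but at most $2\varepsilon N$ vertices of $K$. Otherwise call it *bad*. We show that
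$$\mathbb P[K\text{ bad}\mid\mathcal G]\le3\,\mathbb P[K\text{ irregular}\mid\mathcal G]+o(1).\tag{6.8}$$

We use the following observation. Let $Z\subseteq K$ have at least $3\varepsilon N$ vertices. If no union of blocks splits $Z$ into two parts of size at least $\varepsilon N$, then one block contains all but at most $\varepsilon N$ vertices of $Z$. Indeed, if every block met $Z$ in fewer than $\varepsilon N$ vertices, adding blocks one at a time would produce such a split.

Condition on $(G,J,\sigma)$, on the marks, and on the frozen sets revealed by time $\frac12$. Suppose that $K$ is regular. The frozen sets of the late bonds are still independent.

*Strong signal.* By Lemma 6.2 and (R2), a given balanced set is a union of blocks of $\pi_1$ with probability at most $e^{-awN^2}\le e^{-2C_*N}$. There are at most $2^{C_*N}$ balanced sets. The observation, with $Z=K$, gives (6.8).

*Moderate signal.* Suppose also that $\mathcal U$ fails. Put $r_b(e)=\min(w_b,\mathbb P_b^\sigma[e\in\omega])$. Since $\Gamma_b(S)\le w_b\le1$, Lemma 6.2 gives
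$$\sum_{e\in b\cap\partial S}r_b(e)\ge\tfrac12\Gamma_b(S).$$
Choose an edge $e_b$ uniformly and independently in each late bond, and give it capacity $r_b(e_b)$. By (R2) and (6.3), every balanced cut has mean capacity at least $aN/k^2$. By (6.4) and Hoeffding's inequality, its capacity falls below $aN/(2k^2)$ with probability $e^{-\Omega(N^2)}$.

We can therefore fix the $e_b$ so that all balanced cuts have capacity at least $aN/(2k^2)$. The total capacity is at most $c_*C_*^2N$, and the events $\{e_b\in\omega_b\}$ are independent.

Split the large blocks of $\pi_{1/2}$ into two sets $A,A'$, each containing at least $\varepsilon N$ vertices of $K$. Every cut separating them is balanced, so by Lemma 6.3 they remain disconnected with probability at most $e^{-\alpha'N}$. There are at most $2^{C_*N/s_0}\le e^{\alpha'N/2}$ such splits. Apply the observation to the set $Z$ of vertices of $K$ in large blocks of $\pi_{1/2}$. Together with (6.5), this gives (6.8).

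#### Step 4: from cubes to the whole graph

Let $K_1,\dots,K_j$ be cubes at mutual distance greater than $2k+2$. Condition on $(G,J)$ and on the spins outside $\bigcup_iK_i^+$. By the Markov property of $\mu$, the spins, marks and frozen sets attached to the different cubes are independent, and (6.8) applies to each cube. Hence
$$\mathbb P[\text{all }K_i\text{ bad}]\le\mathbb E\prod_i\big(3\cdot\mathbf 1_{K_i\text{ irregular}}+o(1)\big)\le(o(1))^j .$$
For the last inequality, the events (R1) are independent, and given $G$ so are the remaining regularity events.

Every set $F$ of cubes contains $\Omega(|F|)$ cubes separated in this way. So all cubes of $F$ are bad with probability at most $q^{|F|}$, where $q=o(1)$.

The cubes are indexed by a box of $\mathbb Z^d$. Suppose that two sites are not joined by a nearest-neighbor path of good sites. Then one of them is bad, or some $*$-connected set of bad sites separates them [9, Lemma 2.1]. A separating set with $j$ sites lies within $\ell^\infty$-distance $j$ of one of the two sites. This is trivial if $j$ is at least the side of the box. Otherwise it holds because, for $d\ge2$, the complement of its bounding box is connected.

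There are at most $C^j$ such sets. The two sites are therefore joined except with probability $Cq$. Consequently, with probability at least $\frac12$, one component of good cubes contains a proportion $1-2Cq$ of all cubes.

Adjacent good cubes share at least $(1-\varepsilon)N/2>4\varepsilon N$ vertices, so their main blocks intersect. Each vertex lies in at most $2^d$ cubes. The component thus gives a cluster of $\kappa$ with at least
$$(1-2Cq)(1-3\varepsilon)\,\lambda(n-\eta)^d$$
vertices. Since $|V|/(\lambda n^d)\to1$ in probability, we conclude that $\theta^{\max}\ge1-4\varepsilon$ for $\Delta$ large enough. ∎
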